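\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{claim}{Claim}

\title{Structure of Optimal Control in the Two-Virus SWIRS Model:\\
Counterexamples and a Short Proof under Weak Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Susceptible-Warned-Infected-Recovered-Susceptible (SWIRS) model describes two
viruses that spread together with warnings about them. The main theorem of
Taynitskiy, Gubar, Fedyanin, Petrov and Zhu (2020) asserts that optimal treatment
and warning start at full effort and are then switched off. We show that this
theorem is false, so it has no proof at full strength. For concave and for strictly
convex control costs, we give examples in which every optimal policy delays an
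intervention and applies it later. The examples persist when all rates are
positive. We then give a short proof of a corrected statement, in which each
control has its own switching times and phases may be empty. It assumes a
positivity condition on the marginal costs, together with either a horizon that is
short relative to the rates, or permanent immunity, positive recovery rates and
small contact rates. In the second case the horizon is arbitrary.
\end{abstract}

\section{Introduction}

A network under attack by several kinds of malware can be protected by treating
infected nodes and by warning healthy ones. Both measures are costly, and their
timing is an optimal control problem. A theorem on the shape of the optimal policy
is useful because it tells the operator which schedules need to be considered.

\citet{TGFPZ} state such a theorem for the SWIRS model as their Proposition 3. The
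goal of this work was to simplify its proof at full strength. That goal cannot be
met, because both parts of the statement are false. They remain false if each
control may have its own switching times and if phases may be empty. We prove
this, and we prove the corrected statement under a condition on the marginal costs
and explicit bounds on the coupling between the groups. These additional
assumptions are restrictive, and we do not claim that they are sharp.

The closest earlier positive result is due to \citet{EKSV}, who obtain threshold
policies for patching in a clustered SIR model. We take from their Lemma 2 and
Theorem 2 the plan of differentiating the switching functions, so that the controls
cancel, and of reading off the policy from monotonicity. The last step also appears
in \citet{TGFPZ}. Delayed intervention is known to be optimal in other epidemic
problems, including minimum eradication time \citep{BBSG,PJK} and minimum final
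size \citep{K,BL}. Our contribution consists of the counterexamples for the SWIRS
problem and of the estimates that give monotonicity. No lemma of these papers is
used.

Section \ref{model} recalls the model, and Section \ref{control} recalls the
control problem and the claimed theorem. Section \ref{structure} proves the
corrected statement. Section \ref{examples} gives the counterexamples, and Section
\ref{conclusions} summarizes the results.

\section{Deterministic population model}

\subsection{Model formulation}\label{model}

Let $x=(S,W,I_1,I_2,R)$ be the fractions of susceptible nodes, warned nodes, nodes
infected by each virus, and recovered nodes. Throughout, $q\in\{1,2\}$ and
$i\in\{1,2,3\}$. The dynamics are
\begin{equation}\label{state}
\begin{aligned}
\dot S&=-\Big(kW+\sum_q\beta_q^SI_q+u_3\Big)S+\gamma R,\\
\dot W&=\Big(kS-\sum_q\beta_q^WI_q-\sigma_3\Big)W+u_3S,\\
\dot I_q&=\big(\beta_q^SS+\beta_q^WW+(-1)^q\varepsilon I_{3-q}
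          -\sigma_q-u_q\big)I_q,\\
\dot R&=\sum_q(\sigma_q+u_q)I_q+\sigma_3W-\gamma R.
\end{aligned}
\end{equation}
All rates are non-negative. The treatment rates $u_1,u_2$ and the warning rate
$u_3$ are measurable functions from $[0,T]$ to $[0,1]$, and statements about them
hold almost everywhere. The initial fractions are non-negative and sum to one, with
$S(0),I_1(0),I_2(0)>0$. System \eqref{state} preserves these properties.

\subsection{Optimal control of epidemics}\label{control}

The problem is to minimize
\[
J=\int_0^T\Big(\sum_qf_q(I_q)+\sum_ih_i(u_i)-L(W)-g(R)\Big)\,dt .
\]
The functions $f_q$ and $h_i$ are twice differentiable, vanish at $0$ and are
positive elsewhere. The $f_q$ are convex and non-decreasing, the $h_i$ are
increasing, and $h_3<h_1,h_2$ on $(0,1]$. The utilities $g$ and $L$ are
non-decreasing, and we take them to be $C^1$, as is usual for the maximum
principle.\footnote{Formula (9) of \citet{TGFPZ} has $h_q(I_q)$, whereas their text,
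Hamiltonian and experiments have $h_q(u_q)$. We follow the latter. The argument for
Example I below applies under either reading.}

We use two standard results. First, if all $h_i$ are convex, an optimal control
exists by the Filippov--Cesari theorem \citep{C}: states and controls lie in compact
convex sets, the dynamics are affine in $u$, and the integrand is convex in $u$.

The second is the maximum principle with fixed horizon and free endpoint \citep{P}.
Given an optimal control, let $\lambda$ solve the adjoint system
\begin{equation}\label{adjoint}
\begin{aligned}
\dot\lambda_S&=(\lambda_S-\lambda_W)(kW+u_3)
   +\sum_q(\lambda_S-\lambda_{I_q})\beta_q^SI_q,\\
\dot\lambda_W&=-L'+(\lambda_S-\lambda_W)kS
   +\sum_q(\lambda_W-\lambda_{I_q})\beta_q^WI_q+(\lambda_W-\lambda_R)\sigma_3,\\
\dot\lambda_{I_q}&=f_q'+(\lambda_S-\lambda_{I_q})\beta_q^SS
   +(\lambda_W-\lambda_{I_q})\beta_q^WW\\
 &\qquad+(\lambda_{I_1}-\lambda_{I_2})\varepsilon I_{3-q}
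   +(\lambda_{I_q}-\lambda_R)(\sigma_q+u_q),\\
\dot\lambda_R&=-g'+(\lambda_R-\lambda_S)\gamma,
\end{aligned}
\end{equation}
with $\lambda(T)=0$. Here $f_q',g',L'$ are evaluated at $I_q,R,W$. Put
\[
a=\lambda_R-\lambda_S,\quad b=\lambda_R-\lambda_W,\quad
c_q=\lambda_R-\lambda_{I_q},\quad d=a-b,
\]
and define the switching functions $\varphi_q=c_qI_q$ and $\varphi_3=d\,S$. The
principle states that, for almost every $t$,
\begin{equation}\label{max}
u_i(t)\in\arg\max_{v\in[0,1]}\big(v\varphi_i(t)-h_i(v)\big).
\end{equation}

The statement under examination is the following.

\begin{claim}[Proposition 3 of \citealp{TGFPZ}]
If the $h_i$ are concave, there is $t_0\in[0,T]$ such that all three optimal
controls equal $1$ up to $t_0$ and $0$ afterwards. If the $h_i$ are strictly convex,
there are $0<t_0<t_1<T$ such that all three equal $1$ up to $t_0$, lie in $(0,1)$
between $t_0$ and $t_1$, and equal $0$ afterwards.
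\end{claim}

Its published proof rests on Proposition 4 of that paper, which says that the
$\varphi_i$ decrease. This is inferred from the signs of $c_1,c_2,d$ on $[0,T]$ and
the signs of their derivatives at the single time $T$. Such information does not
imply that the products $c_qI_q$ and $d\,S$ are monotone, and Section
\ref{examples} shows that they need not be.

\subsection{Structure of optimal control}\label{structure}

Extrema of derivatives of the cost functions are taken over $[0,1]$. Define
\begin{gather*}
\kappa=\max\{k,\beta_1^S,\beta_2^S,\beta_1^W,\beta_2^W,\varepsilon\},\qquad
\Lambda=\max_qf_q'(1)+\max g'+\max L',\\
m=\min\Big\{\min_qf_q'(0)+\min g',\ \ \min L'-(\max L'-\min g')_+\Big\},
\end{gather*}
where $y_+=\max\{y,0\}$. Note that $m\le\Lambda$, and that $m>0$ whenever $g$ and
$L$ are linear with positive slopes.

\begin{proposition}\label{positive}
Assume that $m>0$ and that one of the following conditions holds:
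\begin{itemize}
\item[\rm(A)] $2\eta M<m$, where $\eta=\kappa+\gamma e^{(1+\kappa)T}/S(0)$ and
$M=\Lambda Te^{\kappa T}$;
\item[\rm(B)] $\gamma=0$, $\sigma:=\min_i\sigma_i>0$ and $9\kappa C<m$, where
$C=\max h_3'+(2+1/\sigma)\Lambda$.
\end{itemize}
Then, for every optimal control and every $i$, the function $\varphi_i$ is strictly
decreasing and the following statements hold.
\begin{itemize}
\item If $h_i$ is concave, there is $t_0^i\in[0,T)$ such that $u_i=1$ on $(0,t_0^i)$
and $u_i=0$ on $(t_0^i,T)$.
\item If $h_i$ is strictly convex, then $u_i$ is continuous and there are
$0\le t_0^i\le t_1^i\le T$ such that $u_i=1$ on $(0,t_0^i)$, $u_i$ decreases
strictly with values in $(0,1)$ on $(t_0^i,t_1^i)$, and $u_i=0$ on $(t_1^i,T)$.
Moreover, $0<t_0^i<t_1^i<T$ if and only if $h_i'(0)>0$ and $\varphi_i(0)>h_i'(1)$.
\end{itemize}
If each $h_i$ is of one of these two types, an optimal control exists.
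\end{proposition}

Given $m>0$, condition (A) holds for any rates when $T$ is small, and for any fixed
$T$ when $\kappa$ and $\gamma$ are small. Condition (B) involves neither $T$ nor the
initial state. The proof starts from an identity that needs neither condition.

\begin{lemma}\label{identity}
For every solution of \eqref{state} and \eqref{adjoint}, the switching functions
are $C^1$, with $\dot\varphi_q=-I_q\psi_q$ and $\dot\varphi_3=-S\psi_3$, where
\begin{equation}\label{psi}
\begin{aligned}
\psi_q&=f_q'+g'-\big[\gamma a+\beta_q^SaS+\beta_q^WbW
        +(-1)^q\varepsilon\varphi_{3-q}\big],\\
\psi_3&=L'+\sigma_3b+\Big[k\varphi_3+\sum_q(\beta_q^S-\beta_q^W)(c_q-b)I_q
        -\frac{\gamma R}{S}\,d\Big].
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Subtracting the equations of \eqref{adjoint} gives
\begin{align}
\dot b&=\sigma_3b+L'-g'
 +\Big[\gamma a+k\varphi_3-\sum_q(c_q-b)\beta_q^WI_q\Big],\label{b}\\
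\dot c_q&=(\sigma_q+u_q)c_q-f_q'-g'\notag\\
 &\qquad+\big[\gamma a-(c_q-a)\beta_q^SS-(c_q-b)\beta_q^WW
 -(c_2-c_1)\varepsilon I_{3-q}\big],\label{c}\\
\dot d&=\Big(kW+\sum_q\beta_q^SI_q+u_3\Big)d-L'-\sigma_3b-k\varphi_3
 -\sum_q(\beta_q^S-\beta_q^W)(c_q-b)I_q.\label{d}
\end{align}
Apply the product rule to $c_qI_q$ and $d\,S$, using \eqref{state}. The controls
cancel, and the remaining expressions are continuous.
\end{proof}

\noindent\emph{Proof of Proposition \ref{positive}.}
We first show that all $\psi_i$ are positive. Suppose that the square brackets in
\eqref{psi} and \eqref{b} have absolute value at most $E$ on an interval $[t_*,T]$.
Integrating \eqref{b} backwards from $b(T)=0$ gives
$\sigma_3b\ge-(\max L'-\min g')_+-E$ there. Hence
\begin{equation}\label{lower}
\psi_i\ge m-2E\quad\text{on }[t_*,T],\qquad i=1,2,3.
\end{equation}
It remains to bound the brackets.

\medskip\noindent\textbf{Step I: condition (A).}
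Each equation of \eqref{adjoint} has the form
\[
-\dot\lambda_r=\rho_r+\sum_pw_{rp}(\lambda_p-\lambda_r)
+\sum_pk_{rp}x_p(\lambda_r-\lambda_p),
\]
where $r,p$ range over the five groups, $\rho=(0,L',-f_1',-f_2',g')$, $w_{rp}\ge0$
and $0\le k_{rp}\le\kappa$. The function $D=\max_r\lambda_r-\min_r\lambda_r$ is
Lipschitz. The first sum is non-positive at a maximizing index and non-negative at
a minimizing index. Since $\sum_px_p=1$, the second sums at these two indices differ
by at most $\kappa D$. Thus $-\dot D\le\Lambda+\kappa D$ almost everywhere, and
$D(T)=0$ gives $D\le M$.

Also $\dot S\ge-(1+\kappa)S$, so $\kappa+\gamma/S\le\eta$. Each of
$a,b,d,c_q,c_q-b$ is a difference of two adjoint functions, so every bracket in
\eqref{psi} and \eqref{b} is bounded by $E=\eta M$. By \eqref{lower}, $\psi_i>0$ on
$[0,T]$.

\medskip\noindent\textbf{Step II: condition (B).}
We have $\psi_i(T)\ge m>0$. Suppose that some $\psi_i$ vanishes, and let $t_*$ be
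the last time at which one of them does. We work on $[t_*,T]$, where $\varphi_3$
decreases to $0$. Let $N$ be the maximum of $|b|,|c_1|,|c_2|,\varphi_3$ on this
interval. Since $\gamma=0$ and $aS=\varphi_3+bS$, every bracket in \eqref{psi},
\eqref{b} and \eqref{c} is bounded by $E=3\kappa N$. Backward integration of
\eqref{b} and \eqref{c} gives
\[
\sigma_3|b|\le\Lambda+E,\qquad\sigma_q|c_q|\le\Lambda+E,
\qquad\text{and hence}\qquad\psi_3\le2(\Lambda+E).
\]
While $\varphi_3>\max h_3'$, condition \eqref{max} forces $u_3=1$. Then
$S\le-\dot S$, and so $-\dot\varphi_3\le-2(\Lambda+E)\dot S$. As $S$ can fall by at
most $1$, we get $\varphi_3\le\max h_3'+2(\Lambda+E)$. These bounds together give
\[
N\le C+3\kappa(2+1/\sigma)N\le C+N/3,
\]
where the last inequality uses $9\kappa C<m\le\Lambda$. Therefore
$2E=6\kappa N\le9\kappa C<m$, and \eqref{lower} contradicts the choice of $t_*$.

\medskip
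In both cases $\varphi_i$ decreases strictly to $\varphi_i(T)=0$. For $y\ge0$, let
$\tau_i(y)$ be the first time at which $\varphi_i\le y$.

\paragraph{Concave $h_i$.}
We have $v\varphi_i-h_i(v)\le v(\varphi_i-h_i(1))$, with equality at $v=0$ and
$v=1$. By \eqref{max}, $u_i=1$ when $\varphi_i>h_i(1)$ and $u_i=0$ when
$\varphi_i<h_i(1)$. Take $t_0^i=\tau_i(h_i(1))$.

\paragraph{Strictly convex $h_i$.}
The unique maximizer in \eqref{max} is $1$ when $\varphi_i\ge h_i'(1)$, is $0$ when
$\varphi_i\le h_i'(0)$, and is $(h_i')^{-1}(\varphi_i)$ in between. All assertions
follow with $t_0^i=\tau_i(h_i'(1))$ and $t_1^i=\tau_i(h_i'(0))$.

\paragraph{Existence.}
Replace each concave $h_i$ by its chord $vh_i(1)\le h_i(v)$. This preserves (A) and
(B), and the argument above did not use the ordering of the $h_i$. The new costs are
convex, so an optimal control exists. By the concave case, its components with
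modified costs take only the values $0$ and $1$, where chord and cost agree. It is
therefore optimal for the original problem. \qed

\medskip
Separate switching times and empty phases are needed even under (A). That condition
does not involve the $h_i$, and Step I gives
\[
\varphi_1\le M,\qquad
\varphi_2(0)=\int_0^TI_2\psi_2\,dt\ge(m-2\eta M)\,TI_2(0)e^{-(\sigma_2+1)T}>0 .
\]
If $h_1(v)>Mv$ on $(0,1]$ and $\max h_2'$ is below this lower bound, then
$u_1\equiv0$ while $u_2=1$ initially.

\section{Counterexamples}\label{examples}

The inequality $t_1<T$ of the Claim already fails for the costs in the experiments
of \citet{TGFPZ}. There $f_1'+g'=35$ and $h_1(v)=20v^2$. Lemma \ref{identity} gives
$\varphi_1>0$ just before $T$, and \eqref{max} then gives $u_1>0$ there. We now show
that the order of the phases can fail too.

Let $h$ be increasing and twice differentiable, with $h(0)=0$ and
$\inf_{0<v\le1}h(v)/v=1$. This includes the linear cost $v$, the strictly concave
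cost $(3v-v^2)/2$ and the strictly convex cost $v+v^2$. Take
\[
T=20,\qquad f_q(y)=y,\qquad g=0,\qquad h_i=\theta_ih,
\]
and one of the following sets of data. Rates that are not listed are zero.
\[
\begin{array}{c|c|c|c|c|c}
\text{Example}&\text{rates}&L(y)&x(0)&(\theta_1,\theta_2,\theta_3)&j\\\hline
\mathrm{I}&\gamma=\tfrac12&y&(0.6,\,0,\,0.01,\,0.01,\,0.38)&(14,14,13)&3\\
\mathrm{II}&\beta_2^S=\beta_2^W=\tfrac12&0&(0.98,\,0,\,0.01,\,0.01,\,0)&(3,3,1)&2
\end{array}
\]

\begin{proposition}\label{negative}
In both examples, the component $u_j$ of every optimal control vanishes on an
initial interval and is positive on a later set of positive measure. This remains
true for all non-negative rates, and all linear $g,L$ with non-negative slopes, that
are sufficiently close to the given ones.
\end{proposition}

Thus no control of the form described in the Claim is optimal, even with separate
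switching times and empty phases. Optimal controls do exist for $h(v)=v$ and
$h(v)=v+v^2$, so both parts of the Claim fail in problems that have a solution.

\begin{proof}
By \eqref{max}, $u_j=0$ where $\varphi_j<\theta_j$, and $u_j>0$ where
$\varphi_j>\theta_j$. Since $\varphi_j$ is continuous, it suffices to prove
\begin{equation}\label{goal}
\varphi_j(0)<\theta_j,\qquad\text{and}\qquad
u_j\equiv0\ \Longrightarrow\ \max_t\varphi_j(t)>\theta_j .
\end{equation}

\noindent\textbf{Step I: delayed warning.}
In Example I, equation \eqref{d} reads $\dot d=u_3d-1$. Hence $d(t)\le20-t$, with
equality if $u_3\equiv0$. In particular, $\varphi_3(0)\le12<13$. If $u_3\equiv0$,
then $\dot S=R/2$ and $R\ge0.38e^{-t/2}$. So $S(4)\ge0.98-0.38e^{-2}>0.9$, and
$\varphi_3(4)>16\cdot0.9>13$.

\medskip\noindent\textbf{Step II: delayed treatment.}
In Example II, write $I,u,c,\varphi$ for $I_2,u_2,c_2,\varphi_2$, and put $X=S+W$.
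Then
\[
\dot X=-XI/2,\qquad\dot I=(X/2-u)I .
\]
Equation \eqref{d} is homogeneous, so $d=0$ and $a=b$. Lemma \ref{identity} and
\eqref{b} give $\dot\varphi=-I(1-bX/2)$ and $(bX)^{\cdot}=-X\varphi/2$. Therefore
\begin{equation}\label{second}
\ddot\varphi=(X/2-u)\dot\varphi-XI\varphi/4=(X\varphi/2)^{\cdot}-u\dot\varphi .
\end{equation}
The function $P(t)=\max_{v\in[0,1]}(v\varphi(t)-h_2(v))$ is Lipschitz, and $P(T)=0$.
By \eqref{max}, for almost every $t$ the map $s\mapsto P(s)-u(t)\varphi(s)$ has a
minimum at $s=t$, so $\dot P=u\dot\varphi$. Also $u\varphi-P=h_2(u)$. Thus
\begin{equation}\label{envelope}
P(t)=-\int_t^Tu\dot\varphi\,ds,\qquad u\varphi-P\ge3u .
\end{equation}
Integrating \eqref{second} from $T$, where $\varphi=0$ and $\dot\varphi=-I(T)$,
gives $\dot\varphi=X\varphi/2-P-I(T)$. Since $c=\varphi/I$, this becomes
\begin{equation}\label{cdot}
-\dot c=\frac{I(T)-(u\varphi-P)}{I}.
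\end{equation}
The sum $X+I$ is non-increasing, so $I(T)\le X+I$. By \eqref{envelope},
\[
-\dot c\le\frac{X+I-2u}{I}=1-2\,(1/I)^{\cdot}.
\]
Hence $c(0)\le20+2/I(0)$, that is, $\varphi(0)\le2.2<3$.

If $u\equiv0$, then $P=0$ by \eqref{envelope}, and
$I(t)=0.99/(1+98e^{-0.495t})$ is increasing. So \eqref{cdot} gives $c(t)\ge20-t$.
Since $e^{4.95}>98$, we obtain $\varphi(10)>10\cdot0.495>3$.

\medskip\noindent\textbf{Step III: nearby data.}
Suppose that \eqref{goal} fails for optimal controls $u^n$ of problems whose data
converge to those of one example. The states and adjoint functions are uniformly
bounded and uniformly Lipschitz. Along a subsequence they converge uniformly, and
$u^n$ converges weak-$*$ in $L^\infty$ to an admissible control. The limits solve
\eqref{state} and \eqref{adjoint} for the example, because these systems are affine
in the control. By Lemma \ref{identity}, the switching functions converge in $C^1$.

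The relations \eqref{envelope} follow from \eqref{max} alone, so they hold for each
$n$, and they pass to the limit. Steps I and II used optimality only through
\eqref{envelope}. Hence the limit satisfies \eqref{goal}. But along a further
subsequence, either $\varphi_j^n(0)\ge\theta_j$ for all $n$, or $u_j^n\equiv0$ and
$\varphi_j^n\le\theta_j$ for all $n$. Each alternative passes to the limit and
contradicts \eqref{goal}.
\end{proof}

The failure therefore also occurs with all rates positive, with
$\beta_q^W<\beta_q^S$, and with strictly increasing $g$ and $L$. Near Example I one
can in addition impose the stability conditions $k<\sigma_3$ and
$\beta_q^S<\sigma_q$ considered by \citet{TGFPZ}.

Near Example I there are data with $m>0$, $\sigma>0$ and $\kappa=0$, so the
assumption $\gamma=0$ cannot be dropped from (B). Near Example II there are data
with $m>0$, $\sigma>0$ and $\gamma=0$, so the bound on $\kappa$ cannot be dropped
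either.

\section{Conclusions}\label{conclusions}

Optimal SWIRS policies need not act first and stop later. The cost $h_i(u_i)$ does
not depend on the size of the group that the control reaches, so it can pay to wait
until that group has grown. When $m>0$ and (A) or (B) holds, the claimed order of
the phases is correct, with separate switching times and possibly empty phases.
These conditions are only sufficient, and the parameters in the experiments of
\citet{TGFPZ} do not satisfy them. We have not determined the exact set of data for
which the optimal controls are non-increasing.

\end{document}
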